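# HOW MUCH JITTER MAKES CHANCE ALIGNMENTS POISSON?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose about $\ell$ points are scattered in the unit square, with a bounded limiting density, and each is recorded with an independent, bounded, continuously distributed error of size $\sigma\to0$. A thin-strip test for lines of $k$ points, with $k\ge3$ fixed, can be calibrated as though the points were Poisson. We ask how large $\sigma$ must be for that calibration to be asymptotically exact when they are not. If counts in rectangles have means $O(\ell\times\text{area})$ and variances $O(V\ell\times\text{area})$, where $1\le V=o(\ell)$, it suffices that $\sigma$ be of larger order than $(V/\ell)^{k/(3k-6)}$. If instead discs of radius $\ell^{-1/2}$ contain boundedly many points, the threshold is $\ell^{-(k-1)/(2k-4)}$. Each threshold acquires a logarithmic factor when $k=3$. No stationarity, mixing or smoothness is needed. Both thresholds are sharp, provided intensity is estimated from strips that are not too narrow. In particular, when $V$ is bounded and errors are of the order of the interpoint spacing, the calibration is asymptotically exact for lines of up to five points, but can fail for six.

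KEYWORDS. Chen–Stein method, collinearity, hypothesis test, lattice, ley line, overdispersion, point process, Radon transform.

SHORT TITLE. Jitter and chance alignments.

## 1. INTRODUCTION

The problem treated here comes from two remarks of Hall, Tajvidi and Malin (2006). Those authors search seismic data for lines by comparing the count in a thin strip with the counts on its two flanks, and they take critical points from the Poisson distribution. They remark, informally, that such a calibration is usually safe if the variance of the count in a region is at most proportional to its area, and usually too liberal if it is not. They also mention an archaeological practice in which the data are perturbed, by enough to remove alignments but too little to change the overall scatter. We ask how much perturbation is enough, and whether a bound on variances can justify a Poisson calibration.

The two questions turn out to be one. A test for $k$ collinear points depends on joint distributions of order $k$, so variances alone cannot determine its level. However, positions are measured with error, and once the errors exceed a certain size a variance bound does suffice. We determine the exact order of that size, for each fixed $k$.

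Three features of the answer deserve mention. First, above the threshold the test is asymptotically exact. No correction for overdispersion is needed, even if the ratio of variance to mean diverges. Secondly, at or below the threshold the test can be anticonservative although that ratio is bounded. The exponent of the threshold tends to $\frac13$ as $k$ grows, so for long lines the errors may have to be much larger than the interpoint spacing. Thirdly, patterns without clusters need no stochastic assumption at all. For them a vanishing fraction of the interpoint spacing is enough, and lattices are a worst case.

Chance alignments among independent or Poisson points were studied by Silverman and Brown (1978), Broadbent (1980) and Kendall and Kendall (1980). Further Poisson limits in that setting are due to Grimmett and Janson (2003), whose constant is expressed through line integrals of the density, as ours is, and to Schulte and Thäle (2016) and Moriya (2026). The last of these also shows how a noisy linear component inflates expected counts. Lezama et al. (2015) anchor strips at pairs of data points, as we shall, and bound the expected number of false alarms under a Poisson model.

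Tests based on perturbing the data were proposed by Kendall and Kendall (1980) and are discussed by Fletcher and Lock (1984, 1991). Van der Hoog, Miltzow and van Schaik (2019) bound the probability that a perturbation of an arbitrary pattern contains a flat triple. We know of no earlier result on the amount of perturbation needed to produce the Poisson law.

Our main estimate, (4.2) below, is an analogue for strips of the bounds of Beck (1983) and Szemerédi and Trotter (1983) on lines containing many points. For patterns without clusters it is close to a theorem of Guth, Solomon and Wang (2019), and we borrow their idea of separating high and low frequencies. Their bound loses a small power, which we must avoid in order to obtain exact thresholds.

## 2. METHODOLOGY

Let $X_1,\dots,X_n$ be the data. Fix $k\ge3$ and put $r=k-2$. For $i<j$, let $b_{ij}=|X_i-X_j|$, and consider the $a\times b_{ij}$ teststrip whose axis is the segment $[X_i,X_j]$. The axis divides it into halves $\mathcal B_1$ and $\mathcal B_2$. Write $N(\mathcal R)$ for the number of data points, other than $X_i$ and $X_j$, in a region $\mathcal R$, and $\|\mathcal R\|$ for the area of $\mathcal R$. Following Hall et al. (2006), we estimate intensity from the more crowded side:

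$$\hat\lambda_{ij}=\max\{N(\mathcal B_1),N(\mathcal B_2)\}\big/\big(\tfrac12\,a\,b_{ij}\big).$$

To exclude nearly empty teststrips, fix $g\in(0,\frac12]$ and call the pair *eligible* if $\hat\lambda_{ij}b_{ij}>gn$. Let $M$ be the number of eligible pairs.

A Poisson variable with small mean $t$ is at least $r$ with probability about $t^r/r!$. Given $\theta>0$, we therefore define $t$ by $Mt^r/r!=\theta$. Let $\mathcal A_{ij}$ be the axial substrip whose estimated mean count is $t$. Its width is

$$c_{ij}=t/(\hat\lambda_{ij}\,b_{ij}).\tag{2.1}$$

Let $T$ be the number of eligible pairs for which $N(\mathcal A_{ij})\ge r$, with $T=0$ if $M=0$. The test declares a line of $k$ points if $T\ge1$, and its nominal level is $1-e^{-\theta}$. It is a fixed-count version of the procedure of Hall et al., whose theory lets the critical count grow.

We also consider the simpler statistic $W(c)$. This is the number of pairs, eligible or not, whose axial substrip of given width $c$ contains at least $r$ other points.

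## 3. THEORETICAL PROPERTIES

Let $\ell\to\infty$ along a sequence. For each $\ell$, let $z_1,\dots,z_n$ be points of the unit square $\mathcal D$, called *sites*. Their number and positions may be random, and they may coincide. Write $Z(\mathcal R)$ for the number of sites in $\mathcal R$. The data are

$$X_i=z_i+\sigma e_i,\qquad 0<\sigma=\sigma(\ell)\to0 .$$

The errors $e_i$ are independent of one another and of the sites. They have a fixed bounded density, which vanishes outside the unit disc and is bounded away from zero near the origin. We assume that, for a bounded probability density $f$ on $\mathcal D$ and every continuous $\chi$,

$$\ell^{-1}\sum_i\chi(z_i)\to\int\chi f\quad\text{in probability.}\tag{3.1}$$

Dependence among sites is restricted in one of two ways. Here and below, $C$ denotes a generic positive constant. The *variance condition* is

$$E\,Z(\mathcal R)\le C\ell\,\|\mathcal R\|,\qquad \operatorname{var}Z(\mathcal R)\le CV\ell\,\|\mathcal R\|,\tag{3.2}$$

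for rectangles $\mathcal R$ of all sizes and orientations, where $V=V(\ell)=o(\ell)$ is a positive integer. The *hard-core condition* is that

$$\text{no disc of radius }\ell^{-1/2}\text{ contains more than }C\text{ sites.}\tag{3.3}$$

Put $\epsilon=V/\ell$, taking $V=1$ in the case of (3.3). The threshold $\sigma_*$ is defined as follows.

| | $k=3$ | $k\ge4$ |
|---|---|---|
| under (3.2) | $\epsilon\log(1/\epsilon)$ | $\epsilon^{k/(3k-6)}$ |
| under (3.3) | $\ell^{-1}\log\ell$ | $\ell^{-(k-1)/(2k-4)}$ |

Put $\delta=\ell^{-k/r}$, so that $(\ell\delta)^r=\ell^{-2}$. Let $G=G(X,Y)$ be the integral of $f$, with respect to length, along the segment $[X,Y]$. We write $P_f$ and $E_f$ when $X$ and $Y$ are independent with density $f$.

**Theorem 3.1.** *Assume (3.1) and either (3.2) or (3.3). Suppose $\sigma/\sigma_*\to\infty$, $a\to0$ and $\ell a\to\infty$. Then $T$ is asymptotically Poisson with mean $\theta$. For each $u>0$, $W(u\delta)$ is asymptotically Poisson with mean $u^rE_f(G^r)/(2\,r!)$. The distributions conditional on the sites converge, in probability, to the same limits.*

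Poisson sites with intensity $\ell f$ satisfy (3.1) and (3.2). The theorem therefore says that all the other patterns it covers behave as Poisson sites do.

The conditional statement applies to deliberate perturbation. Regard an observed pattern as the set of sites, and jitter it with $\sigma_*\ll\sigma\ll1$. Under the conditions of the theorem, the resulting Monte Carlo distribution of $W(u\delta)$ consistently estimates its limit law, without $f$ being known.

To show that $\sigma_*$ cannot be reduced we use three examples, in each of which $f\equiv1$.

*Example 1: a lattice.* Let $\mathbb L$ be a translate of a lattice whose fundamental cell has unit area. The sites are the points of $\ell^{-1/2}\mathbb L$ in $\mathcal D$. They satisfy (3.3).

*Example 2: a random lattice.* Draw a lattice from the invariant probability measure on unimodular lattices, and give it a uniform random shift, obtaining $\mathbb L$. Place $V$ sites at each point of $\epsilon^{1/2}\mathbb L$ in $\mathcal D$.

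*Example 3: a swept strip.* Start with a Poisson process of intensity $1/\epsilon$ on $\mathcal D$. Independently choose a segment of length $0.7$, with uniform direction, and with midpoint uniform on the disc of radius $0.05$ at the centre of $\mathcal D$. Project onto the segment all points of the rectangle of width $\epsilon^{1/3}$ that has the segment as its axis. Then place $V$ sites at every point, moved or not.

**Theorem 3.2.** *Examples 2 and 3 satisfy (3.2), even for all Borel sets $\mathcal R$. In the case of (3.3) take the sites from Example 1. In the case of (3.2) take them from Example 2 if $k=3$, and from Example 3 if $k\ge4$. Suppose $a\to0$ and $a/\epsilon^{1/3}\to\infty$. If $\sigma/\sigma_*$ is bounded then*

$$\liminf_{\ell\to\infty}P(T\ge1)>1-e^{-\theta},$$

*and if $\sigma/\sigma_*\to0$ then $P(T\ge1)\to1$.*

For such $a$, therefore, the condition $\sigma/\sigma_*\to\infty$ is necessary and sufficient for the test to have its nominal asymptotic level throughout either class.

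The exponent under (3.2) can be understood as follows. The variance condition allows a line to carry of order $\ell\epsilon^{1/3}$ sites, but no more. Such a line supplies about $\ell^k\epsilon^{k/3}$ collinear $k$-tuples. After jittering, each fits in a strip of width $\delta$ with probability about $(\delta/\sigma)^r$. The product of these quantities is $\epsilon^{k/3}/\sigma^r$. When $k=3$, lines of all richnesses contribute comparably, which produces the logarithm.

Suppose $V$ is bounded and $\sigma\asymp\ell^{-1/2}$. Since $k/(3k-6)>\frac12$ just when $k<6$, the variance condition guarantees the nominal level for $k=3,4,5$. In Example 3 the test is anticonservative for $k=6$, and rejects with probability tending to 1 for $k\ge7$. Under (3.3), errors of this size suffice for every $k$.

So far $k$ has been fixed. The theory of Hall et al. (2006) uses critical counts of order at least $\log\ell$, and for counts of that order the limiting exponent $\frac13$ is again decisive. Let $N^*$ be the largest number of data points in any strip of width $\ell^{-1}\log\ell$.

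**Theorem 3.3.** *Under (3.2), if $\sigma/\epsilon^{1/3}\to\infty$ then $P(N^*\le w\log\ell)\to1$ for some constant $w$. In Example 3, if $\sigma/\epsilon^{1/3}\to0$ then $N^*/\log\ell\to\infty$ in probability.*

Unlike Theorem 3.1, this result gives only an order of magnitude.

## 4. TECHNICAL ARGUMENTS

For large $\ell$ the data lie in the disc $\mathcal D'$, of diameter 2, concentric with $\mathcal D$. A line $L$ has normal direction $\omega\in[0,\pi)$ and signed distance $p$ from the origin, and we put $dL=dp\,d\omega$. Let $R\psi(L)$ be the integral of $\psi$ along $L$. If points $x,x'$ have coordinates $y,y'$ along the line through them, the Blaschke–Petkantschin formula states that

$$dx\,dx'=|y-y'|\,dy\,dy'\,dL.\tag{4.1}$$

We use Theorem 1 of Arratia, Goldstein and Gordon (1989) in the following form. Let $I_\alpha$ be finitely many indicators, each a function of a specified subset of some independent variables. Write $\alpha\sim\beta$ if the subsets intersect. Then the total variation distance between $\sum I_\alpha$ and the Poisson law with the same mean is at most $2(b_1+b_2)$, where

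$$b_1=\sum_{\alpha\sim\beta}EI_\alpha\,EI_\beta,\qquad b_2=\sum_{\alpha\sim\beta,\ \alpha\ne\beta}E(I_\alpha I_\beta).$$

### 4.1. Proof of Theorem 3.1

*Step 1: Crowded segments.* Let $0<\rho\le1$. Call a segment in $\mathcal D'$ *$\rho$-crowded* if more than $K\ell\rho$ sites lie within distance $\rho$ of it. Let $\ell^2Q(\rho)$ be the number of ordered pairs $(i,j)$, with $i=j$ allowed, for which $[z_i,z_j]$ is $\rho$-crowded. We claim that if the constant $K>1$ is large enough then, under either (3.2) or (3.3),

$$E\,Q(\rho)\le C\epsilon/\rho,\qquad P(\text{some segment is }\rho\text{-crowded})\le C\epsilon/\rho^3.\tag{4.2}$$

Write $Z_u(L)$ for the number of sites within distance $u$ of $L$, and put

$$J(\rho)=(\ell\rho)^{-2}\int Z_{2\rho}(L)^2\,\mathbf 1\{Z_{2\rho}(L)>K\ell\rho\}\,dL .$$

The lines passing within $\rho$ of both ends of a segment of length $d\le2$ have measure

$$\int_0^\pi(2\rho-d\,|\cos\omega|)_+\,d\omega\ge\rho^2.$$

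If the segment is $\rho$-crowded, each of these lines has $Z_{2\rho}(L)>K\ell\rho$. Hence the existence of one such segment implies $J(\rho)\ge K^2\rho^2$. On summing over pairs of sites, each line is counted at most $Z_{2\rho}(L)^2$ times, so also $Q(\rho)\le J(\rho)$. It is therefore enough to prove that $EJ(\rho)\le C\epsilon/\rho$.

Assume (3.2). The variable $Z_{2\rho}(L)$ is the count in a $4\rho\times2$ rectangle, and vanishes outside a set of lines of bounded measure. For large $K$ its mean is at most $\frac12K\ell\rho$. The integrand in $J(\rho)$ is then at most $4\{Z_{2\rho}(L)-EZ_{2\rho}(L)\}^2$, whence $EJ(\rho)\le CV\ell\rho/(\ell\rho)^2=C\epsilon/\rho$.

Now assume (3.3), and put $s=\ell^{-1/2}=\epsilon^{1/2}$. A strip of width $u\ge s$ contains at most $C\ell u$ sites. Thus, for large $K$,

$$J(\rho)=0\quad\text{when }\rho\ge s.\tag{4.3}$$

Take $\rho<s$. Let $\zeta=Z/\ell$, with Fourier transform $\hat\zeta$, and let $\zeta_u$ be its convolution with the circular normal density of standard deviation $u$. Then $Z_{2\rho}/(\ell\rho)\le C\,R\zeta_\rho$, while $R\zeta_s\le C$ everywhere. For large $K$ it follows that $R\zeta_\rho\ge2R\zeta_s$ wherever $Z_{2\rho}>K\ell\rho$. Applying Plancherel's theorem in the variable $p$, we obtain

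$$J(\rho)\le C\int(R\zeta_\rho-R\zeta_s)^2\,dL= C\int_{\mathbb R^2}|\hat\zeta(\xi)|^2\,\frac{\big(e^{-\rho^2|\xi|^2/2}-e^{-s^2|\xi|^2/2}\big)^2}{|\xi|}\,d\xi .$$

For $u\ge1/s$, (3.3) gives

$$\int_{|\xi|\le u}|\hat\zeta|^2\le C\int\zeta_{1/u}^2\le C\sup\zeta_{1/u}\le C\epsilon u^2 .$$

On $|\xi|\le1/s$ the fraction in the integrand is at most $s$, so this region contributes at most $C\epsilon/s$. An annulus $u<|\xi|\le2u$, with $u\ge1/s$, contributes at most $C\epsilon u\,e^{-\rho^2u^2}$. Summing over $u=2^j/s$ gives $J(\rho)\le C\epsilon/\rho$, and (4.2) is proved.

*Step 2: Reduction to non-random sites.* Let $\nu$, with density $f_\ell$, be the average of the distributions of $X_1,\dots,X_n$ given the sites. Write $P_\ell$ and $E_\ell$ when $X$ and $Y$ are drawn independently from $\nu$. Let $\ell\sigma\,\Gamma$ be the number of sites within $2\sigma$ of $[X,Y]$. We shall prove that, in probability,

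$$n/\ell\to1,\qquad \nu\to f\ \text{weakly},\qquad E_\ell|X-Y|^{-1}\to E_f|X-Y|^{-1},\tag{4.4}$$

$$E_\ell\{\Gamma^r\,\mathbf 1(\Gamma>3K)\}\to0.\tag{4.5}$$

For (4.4) we need only $\sigma/\epsilon\to\infty$, which is weaker than $\sigma/\sigma_*\to\infty$. The first two parts follow from (3.1). Covering $\mathcal D$ by squares of side $u$ shows that, under either condition, the expected number of ordered pairs of sites at distance at most $u$ is bounded by $C\ell^2(u^2+\epsilon)$. Given that $X$ and $Y$ arise from $z_i$ and $z_j$, the mean of $|X-Y|^{-1}$ is at most $C/\max(\sigma,|z_i-z_j|)$. Summing over dyadic distances we find that, for $u\ge\sigma$,

$$E\Big[(n/\ell)^2E_\ell\big\{|X-Y|^{-1}\mathbf 1(|X-Y|\le u)\big\}\Big]\le C(u+\epsilon/\sigma).$$

Together with weak convergence, this gives the last part of (4.4).

Next, if $3\sigma\le\rho\le1$ and $\Gamma>K\rho/\sigma$, then the sites from which $X$ and $Y$ arose span a $\rho$-crowded segment. Put $\rho_j=3\sigma2^j$ for $j\ge0$. When $\frac12\ell\le n\le K\ell$ we have $\Gamma\le K/\sigma$, and the left side of (4.5) is at most

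$$C\sum_{j:\,\rho_j\le1}(\rho_j/\sigma)^r\,Q(\rho_j).$$

If $r=1$ then by (4.2) this sum has mean at most $C(\epsilon/\sigma)\log(1/\sigma)$, which tends to zero.

If $r\ge2$, the terms with $\rho_j\le\bar\rho$ have total mean at most $C\epsilon\bar\rho^{\,r-1}/\sigma^r$. Under (3.3) take $\bar\rho=\ell^{-1/2}$; the other terms vanish by (4.3). Under (3.2) take $\bar\rho=B\epsilon^{1/3}$, with $B$ a large constant; by (4.2), the other terms all vanish except with probability $O(B^{-3})$. In either case $\epsilon\bar\rho^{\,r-1}=O(\sigma_*^r)$, and (4.5) follows.

Every subsequence has a further subsequence along which (4.4) and (4.5) hold almost surely. It therefore suffices to treat non-random sites that satisfy them. The data are then independent. Until further notice we use only (4.4) and the fact that $\ell\sigma\to\infty$.

*Step 3: Mass near a typical line.* Let $\mathcal I=\mathcal I(\ell)$ be intervals whose end points tend to zero. Define $|\mathcal I|\,F_{\mathcal I}(L,y)$ to be the $\nu$-measure of the set of points whose signed distance from $L$ is in $\mathcal I$ and whose coordinate along $L$ is at most $y$. Let $F(L,y)$ be the integral of $f$ along $L$ up to $y$, and put

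$$\Delta_{\mathcal I}(L)=\sup_y|F_{\mathcal I}(L,y)-F(L,y)|.$$

We claim that, with $L_{XY}$ denoting the line through $X$ and $Y$,

$$\Delta_{\mathcal I}(L_{XY})\to0\quad\text{in }P_\ell\text{-probability.}\tag{4.6}$$

For continuous $\chi$ put $\psi=\chi\,(f_\ell-f)$. By (4.1),

$$\int(R\psi)^2\,dL=\iint\frac{\psi(x)\psi(x')}{|x-x'|}\,dx\,dx' .$$

Expand the right side into four integrals. The one that is quadratic in $f_\ell$ converges to its counterpart for $f$, since (4.4) makes $|X-Y|^{-1}$ uniformly integrable. So do the cross terms, since $\int\chi(x')f(x')|x-x'|^{-1}dx'$ is continuous in $x$. Hence $R(\chi f_\ell)\to R(\chi f)$ in $L^2(dL)$.

Take $\chi$ to run through the monomials, and use continuity of translation in $L^2$. It follows that each moment $\int y^jF_{\mathcal I}(L,dy)$ converges in $L^2(dL)$ to $\int y^jF(L,dy)$. Any subsequence thus has a further subsequence along which, for almost every $L$, all moments converge. The measures have uniformly bounded supports and $F(L,\cdot)$ is continuous, so $\Delta_{\mathcal I}(L)\to0$ for these $L$. Therefore $\Delta_{\mathcal I}\to0$ in measure on the lines meeting $\mathcal D'$. By (4.1), $L_{XY}$ has density at most $2(Rf_\ell)^2$. This is uniformly integrable, and (4.6) follows.

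The same argument applies to $F_0(L,y)$, the integral of $f_\ell$ along $L$ itself. For bounded continuous $\psi$,

$$E_\ell\,\psi(G)=\int dL\iint\psi\big(|F(L,y)-F(L,y')|\big)\,|y-y'|\,F_0(L,dy)\,F_0(L,dy').$$

The inner integral is at most $C(Rf_\ell)^2$ in absolute value, so we may pass to the limit. Thus the law of $G$ under $P_\ell$ converges to its law under $P_f$. The latter has no atoms, because $F(L,\cdot)$ maps $F(L,dy)$ to Lebesgue measure on an interval. Note also that $G\le2\sup f$.

*Step 4: Poisson approximation.* Let $h:[0,\infty)\to[0,H]$ have finitely many discontinuities. Let $\mathcal A(X,Y)$ be the rectangle with axis $[X,Y]$ and width $\delta h(G)$. Write $W_h$ for the number of pairs $\{i,j\}$ such that $\mathcal A(X_i,X_j)$ contains at least $r$ other data points, and put

$$\theta(h)=E_f\big[\{G\,h(G)\}^r\big]\big/(2\,r!).$$

A *candidate* $\alpha$ consists of an end pair $\{i,j\}$ and a set of $r$ further, inner indices. It *occurs* if its inner points lie in $\mathcal A(X_i,X_j)$. Fix $\eta\in(0,1)$ and put $\Lambda=H(1+4/\eta)$. Call an end pair *typical* if its line satisfies

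$$\Delta_{[-H\delta/2,\,H\delta/2]}\le\eta\qquad\text{and}\qquad\Delta_{[-2\Lambda\delta,\,2\Lambda\delta]}\le1 .$$

Call a candidate *regular* if it occurs, its end pair is typical, and its $k$ points are at mutual distances at least $\eta$. Let $I_\alpha$ indicate that $\alpha$ is regular.

First we compute the mean. Put $S=n\,\nu\{\mathcal A(X,Y)\}/(\ell\delta)$. Apply (4.6) to a finite grid of widths, and use monotonicity in the width, to see that $S-Gh(G)\to0$ in $P_\ell$-probability. Typical pairs have $P_\ell$-probability tending to 1, and on them $S\le C$.

Any one data point falls in a given strip of width $H\delta$ with probability at most $C\delta/\sigma$. Expanding the $r$th power of the sum of the inclusion probabilities, we see that, given an end pair, the expected number of its candidates that occur is

$$\ell^{-2}\big[S^r-O\{S^{r-1}/(\ell\sigma)\}\big]\big/r!,$$

where the term subtracted is non-negative. The laws of $(X_i,X_j)$, summed over $i\ne j$, equal $n^2P_\ell$ less a positive measure of mass $n$. So the expected number of occurring candidates with typical end pair converges to $\theta(h)$.

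If two points of such a candidate are closer than $\eta$, then the projection of some inner point on the axis lies within $\eta$ of that of another of its points. Given the other $k-1$ points, this confines the inner point to a set of $\nu$-measure at most $kH\delta(2\eta\sup f+2\eta)$. These candidates therefore have expected number at most $C\eta$. Hence

$$\limsup_{\ell\to\infty}\Big|E\sum_\alpha I_\alpha-\theta(h)\Big|\le C\eta,\tag{4.7}$$

where $C$ depends only on $H$, $k$ and $f$.

Next we bound overlaps. Suppose $x,x'\in\mathcal D'$ are within $c/2$ of a line $L$, and $|x-x'|\ge\eta$. Suitably oriented unit normals of $L$ and $L_{xx'}$ differ by at most $2c/\eta$, so

$$|\operatorname{dist}(z,L)-\operatorname{dist}(z,L_{xx'})|\le c\,(\tfrac12+4/\eta)\quad\text{for all }z\in\mathcal D'.\tag{4.8}$$

Let $\mathcal U(x,x')$ be the part of $\mathcal D'$ within $\Lambda\delta$ of $L_{xx'}$. If $x,x'$ are any two points of a regular candidate, (4.8) shows that all its points lie in $\mathcal U(x,x')$. It also shows that $\mathcal U(x,x')$ lies within $2\Lambda\delta$ of the line through the end pair, so that

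$$\nu\{\mathcal U(x,x')\}\le4\Lambda\delta\,(2\sup f+1).$$

Thus, given two data points, either no regular candidate contains both, or the remaining points must fall in a known set of $\nu$-measure $O(\delta)$. Consequently, given the data points with $q$ specified indices, the expected number of regular candidates containing those indices is, uniformly,

$$O\{(\ell\delta)^{k-q}\}\ \text{ if }2\le q<k,\qquad O(\ell^{-1})\ \text{ if }q=1.\tag{4.9}$$

The case $q=1$ follows from the case $q=2$ by summing over a second index.

For large $\ell$, two candidates with the same $k$ indices cannot both be regular, since the end pair of a regular candidate is its unique most distant pair. So (4.7) and (4.9) give $b_1+b_2=O(\ell\delta+\ell^{-1})\to0$.

Now we use (4.5). Only sites within $2\sigma$ of $[X,Y]$ can contribute to $\mathcal A(X,Y)$, so $S\le C\Gamma$. The expected number of occurring candidates with atypical end pair therefore tends to zero. Moreover, $W_h=\sum I_\alpha$ unless an irregular candidate occurs or two regular candidates share an end pair. These events have probability at most $C\eta+o(1)$. Since $\eta$ is arbitrary, $W_h$ is asymptotically Poisson with mean $\theta(h)$. Taking $h\equiv u$ gives the result for $W(u\delta)$.

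*Step 5: Estimated intensity.* Put $\hat G_{ij}=\hat\lambda_{ij}b_{ij}/n$ and $G_{ij}=G(X_i,X_j)$. Fix $\tau>0$, and call a pair *misjudged* if $|\hat G_{ij}-G_{ij}|>\tau$.

Condition on $X_i$, $X_j$ and at most $r$ other data points. Then $N(\mathcal B_1)$ differs by at most $r$ from a sum of independent indicators with mean $n\nu(\mathcal B_1)+O(1)$, and likewise for $\mathcal B_2$. If $\Delta_{[0,a/2]}$ and $\Delta_{[-a/2,0]}$ are at most $\tau/4$ on the line through the pair, then $2\nu(\mathcal B_1)/a$ and $2\nu(\mathcal B_2)/a$ are within $\tau/2$ of $G_{ij}$. By Chebyshev's inequality the pair is then misjudged with conditional probability $O\{1/(\ell a)\}$. In view of (4.6), the following both tend to zero in mean:

$$\begin{gathered}\text{the proportion of pairs that are misjudged;}\\ \text{the number of regular candidates with misjudged end pair.}\end{gathered}\tag{4.10}$$

For each $y$, the proportion of pairs with $G_{ij}>y$ has variance $O(1/n)$, and its mean tends to $P_f(G>y)$. Hence $M/\binom n2\to\pi_g=P_f(G>g)$ in probability. In each direction $Rf$ integrates to 1 over an interval of length at most $\sqrt2$. Thus $Rf>\frac12\ge g$ on a set of lines of positive measure, and $\pi_g>0$. By (2.1), uniformly over eligible pairs,

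$$c_{ij}=\delta\,\{t_0+o_p(1)\}/\hat G_{ij},\qquad t_0=(2\,r!\,\theta/\pi_g)^{1/r}.\tag{4.11}$$

Neither (4.10) nor (4.11) requires (4.5). For small $\tau$, define

$$h_\pm(y)=\frac{t_0\pm\tau}{y\mp\tau}\,\mathbf 1(y>g\mp\tau).$$

These functions are bounded uniformly in $\tau$, and $\theta(h_\pm)\to t_0^r\pi_g/(2\,r!)=\theta$ as $\tau\to0$.

Under (4.5), Step 4 and (4.10) show that, for each $h$, with probability tending to 1 no pair counted by $W_h$ is misjudged. Apply this to $h_-$ and to the constant function $2t_0/g$. By (4.11), the latter covers every pair counted by $T$, again with probability tending to 1. We conclude that $P(W_{h_-}\le T\le W_{h_+})\to1$. Letting $\tau\to0$ completes the proof.

### 4.2. Proof of Theorem 3.2

*Step 1: The variance condition.* Let $\mathcal R\subseteq\mathcal D$ be a Borel set. In Example 2, put $\mathcal R'=\epsilon^{-1/2}\mathcal R$. The uniform shift makes the mean number of points of $\mathbb L$ in $\mathcal R'$ equal to $\|\mathcal R'\|$. It also makes the second factorial moment equal to $E\sum_{v\ne0}\psi(v)$, where $\psi(v)=\|\mathcal R'\cap(\mathcal R'-v)\|$ and $v$ runs over the unshifted lattice. By Siegel's (1945) theorem, such an expectation equals $\int\psi$ whenever $\psi$ is continuous with compact support. Here $\int\psi=\|\mathcal R'\|^2$. So $EZ(\mathcal R)=\ell\|\mathcal R\|$ and $\operatorname{var}Z(\mathcal R)=V\ell\|\mathcal R\|$ exactly.

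In Example 3, put $\rho=\epsilon^{1/3}$. Given the midpoint $x$ and direction $\omega$ of the segment, $Z(\mathcal R)/V$ is Poisson with mean $\epsilon^{-1}\{\|\mathcal R\|+\gamma_\omega(\mathcal R-x)\}$. Here $\gamma_\omega$ is $\rho$ times length measure on the centred segment, minus area measure on the centred rectangle. Since $x$ has bounded density, $E|\gamma_\omega(\mathcal R-x)|\le C\rho\|\mathcal R\|$, which gives the bound on the mean.

If $\xi_1$ denotes the component of $\xi$ along the segment, direct calculation gives

$$|\hat\gamma_\omega(\xi)|\le C\rho\,\min(1,|\xi_1|^{-1})\,\min(1,\rho|\xi|).$$

The average of $\min(1,\xi_1^{-2})$ over $\omega$ is at most $C/|\xi|$. Hence $E|\hat\gamma_\omega(\xi)|^2\le C\rho^3=C\epsilon$ for every $\xi$. By Plancherel's theorem,

$$E\,\gamma_\omega(\mathcal R-x)^2\le C\,E\int\gamma_\omega(\mathcal R-x')^2\,dx'\le C\epsilon\|\mathcal R\|.$$

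Therefore $\operatorname{var}Z(\mathcal R)\le CV^2\|\mathcal R\|/\epsilon=CV\ell\|\mathcal R\|$.

*Step 2: Collinear sites.* We shall choose segments of length $0.7$, called *carriers*, lying in $[0.1,0.9]^2$ and on distinct lines. On each, mark $k$ equally spaced intervals of length $1/(20k)$, the outer two at the ends. Let $\mathcal F$ be the family of sets of $k$ indices having one site in each marked interval of some carrier, and put $\Phi=\#\mathcal F$. Call two indices *linked* if they belong to a common member of $\mathcal F$. Let $\mu$ be the largest number of sites on a carrier. We shall arrange that

$$\begin{gathered}\delta^r\Phi\asymp\sigma_*^r,\qquad \mu^r=o(\Phi),\qquad\text{each index is in }o(\Phi)\text{ members of }\mathcal F,\\ \text{and }o(\ell^2)\text{ pairs are linked.}\end{gathered}\tag{4.12}$$

In Example 3 the only carrier is the swept segment. With probability tending to 1, each marked interval holds of order $\mu\asymp\ell\epsilon^{1/3}$ sites. Then $\Phi\asymp\mu^k$, and (4.12) follows.

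For the lattices, condition on $\mathbb L$ and allow constants to depend on it. Put $m=\epsilon^{-1/2}$, so that $\ell=Vm^2$. Let $v$ be a primitive lattice vector with $|v|\le m^{1/2}$. Of order $m|v|$ lines of the scaled lattice, in direction $v$, pass within $0.05$ of the centre of $\mathcal D$. Each provides a carrier, whose marked intervals hold of order $Vm/|v|$ sites.

If $k\ge4$, so that $V=1$, use one fixed $v$. Then $\Phi\asymp m^{k+1}$ and $\mu\asymp m$. Each index is in $O(m^{k-1})$ members, and $O(m^3)$ pairs are linked.

If $k=3$, use all such $v$, up to sign. Primitive vectors have positive density, so

$$\Phi\asymp V^3m^4\sum_v|v|^{-2}\asymp V^3m^4\log m,$$

as in Guy and Kelly's (1968) count of collinear triples. Here $\mu=O(Vm)$, each index is in $O(V^2m^2\log m)$ members, and $O(V^2m^{7/2})$ pairs are linked. In both cases (4.12) holds.

*Step 3: Inherited alignments.* In all three examples,

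$$\sup\big|\ell^{-1}Z(\mathcal R)-\|\mathcal R\|\big|=O_p(\epsilon^{1/3})=o_p(a),\tag{4.13}$$

the supremum being over rectangles in $\mathcal D$. For a lattice the error is $O(\epsilon^{1/2})$, by counting boundary cells. For the Poisson process it is $O_p(\epsilon^{1/2})$, because rectangles form a Vapnik–Chervonenkis class, and sweeping moves only a proportion $O_p(\epsilon^{1/3})$ of the points.

Pass to a subsequence along which $P(T\ge1)$ tends to its lower limit, $\sigma/\sigma_*$ converges, and (4.12) and the bound $o(a)$ in (4.13) hold almost surely. If the limit of $\sigma/\sigma_*$ is positive then $\sigma/\epsilon\to\infty$, and we may also assume that (4.4) holds almost surely. By Fatou's lemma it is enough to prove the assertions conditionally on the sites.

Since $\sigma=O(\epsilon^{1/3})=o(a)$, we may apply (4.13) to $\mathcal B_1$ and $\mathcal B_2$ after shrinking or enlarging them by $\sigma$. This shows that $\hat G_{ij}=b_{ij}+o(1)$, uniformly over the outer pairs of members of $\mathcal F$. For those pairs $0.6<b_{ij}<0.8$, so for large $\ell$ they are eligible and have $\hat G_{ij}\le1$. As $M\le n^2/2$, (2.1) gives $c_{ij}\ge c_0\delta$ for a constant $c_0>0$.

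Fix $\kappa>0$ and put $c^*=\kappa\sigma\Phi^{-1/r}$, which is $o(\sigma)$. For $\beta\in\mathcal F$, let $I^*_\beta$ indicate that the $r$ middle data points lie in the rectangle of width $c^*$ whose axis joins the outer two. Then

$$I^*_\beta=1\text{ implies }T\ge1,\quad\text{provided }c^*\le c_0\delta.\tag{4.14}$$

By (4.12), $c^*/\delta\asymp\kappa\sigma/\sigma_*$.

Let the error density be bounded below on the disc of radius $u_0$ about the origin. With probability bounded away from zero, both outer points move by less than $\sigma u_0/4$. In that event the rectangle meets the disc of radius $\sigma u_0$ about each middle site in an area of at least $c^*\sigma u_0$. On the other hand, a data point falls in a given strip of width $c^*$ with probability at most $Cc^*/\sigma$. Hence $EI^*_\beta\asymp(c^*/\sigma)^r=\kappa^r/\Phi$, and

$$E\sum_\beta I^*_\beta\asymp\kappa^r,$$

with constants that do not depend on $\kappa$.

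The sites in a member of $\mathcal F$ are at mutual distances bounded below. By (4.8), if $I^*_{\beta'}=1$ then any two points of $\beta'$ confine the others to a strip of width $O(c^*)$. Now condition on the points of $\beta$. The $o(\Phi)$ members sharing exactly one index with $\beta$ each have conditional probability $O(1/\Phi)$. Members sharing exactly $q$ indices, where $2\le q<k$, lie on the same carrier. They contribute $O\{(\mu\Phi^{-1/r})^{k-q}\}=o(1)$ in total. Thus $b_1+b_2\to0$ for the indicators $I^*_\beta$.

If $\sigma/\sigma_*\to0$ then (4.14) applies for every $\kappa$. Letting $\kappa\to\infty$ gives $P(T\ge1)\to1$.

*Step 4: The critical case.* Suppose $\sigma/\sigma_*$ has a positive limit, and fix $\kappa$ so small that $c^*\le c_0\delta$. Consider also the regular candidates of section 4.1 for $h=h_-$. Results (4.7) and (4.9)–(4.11) are available, since they did not use (4.5).

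Delete every candidate that contains a linked pair. By (4.9) with $q=2$, this reduces the expected number of regular candidates by $o(\ell^2)\,O(\ell^{-2})=o(1)$. A remaining candidate shares at most one index with any member of $\mathcal F$. By (4.9) with $q=1$, the cross terms between the two families add only $O(1/\ell)$ to $b_1+b_2$.

Therefore $\sum I_\alpha+\sum I^*_\beta$ is within $o(1)$, in total variation, of a Poisson variable with mean at least

$$\theta(h_-)-C\eta+c_1\kappa^r-o(1),$$

where $c_1>0$. For small $\tau$ and $\eta$ this exceeds $\theta$ by a fixed positive amount. By (4.10), (4.11) and (4.14), the probability that the sum is positive while $T=0$ tends to zero. Hence $\liminf P(T\ge1)>1-e^{-\theta}$.

### 4.3. Proof of Theorem 3.3

Put $c=\ell^{-1}\log\ell$. Suppose $\sigma/\epsilon^{1/3}\to\infty$, so that $c=o(\sigma)$. By (4.2), with probability tending to 1 no chord of $\mathcal D'$ is $2\sigma$-crowded. Every line then has at most $2K\ell\sigma$ sites within distance $2\sigma$. Given such sites, the count in a strip of width $2c$ is a sum of independent indicators, with mean at most $2K\ell\sigma\cdot Cc/\sigma=O(\log\ell)$. By the exponential Markov inequality it exceeds $w\log\ell$ with probability at most $\ell^{C-w}$.

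There is a fixed family of $O(\ell^2)$ strips of width $2c$ such that the intersection of $\mathcal D'$ with any strip of width $c$ lies in one of them. Taking $w>C+2$ proves the first assertion.

In Example 3, with probability tending to 1, of order $\ell\epsilon^{1/3}$ data points lie within $\sigma$ of the swept segment. They are covered by at most $1+2\sigma/c$ strips of width $c$. Hence

$$\frac{N^*}{\log\ell}\ge\frac{C^{-1}\ell\epsilon^{1/3}}{\log\ell+2\ell\sigma},$$

which diverges when $\sigma/\epsilon^{1/3}\to0$.
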